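\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Value-Preserving Offset Sweeps for \texorpdfstring{$M$}{M}-Convex Functions
in Strongly Polynomial Time via a Rotating Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

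\begin{document}
\maketitle

\begin{abstract}
The offset sweep, or systematic sampling, rounds a vector in $\R^n$ by listing its coordinates in some
order and rounding the partial sums with one common offset. It takes no account of costs. We ask whether
the choice of order alone can make it an optimal decomposition for an $M$-convex function. It can: the
convex envelope is the minimum of the $n!$ sweep averages, and we find a minimizing order with a number of
value-oracle calls and arithmetic operations polynomial in $n$ alone. For matroids this gives a strongly
polynomial algorithm for the circular-arc theorem of van den Heuvel and Thomass\'e, for which we know of no
earlier polynomial algorithm. The proof runs the greedy algorithm with periodically increasing priorities
and inverts the resulting average by an ascending auction. The same construction tiles the domain of the
envelope by unimodular sweep simplices, on each of which the envelope is affine.
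\end{abstract}

\section{Introduction}

The convex envelope $f^{**}$ of a function $f$ on $\Z^n$ assigns to a point $x$ the least average cost of
a distribution on integer points with mean $x$. A distribution attaining this cost is a
\emph{value-preserving decomposition} of $x$. \citet{mc} use such decompositions, one for each agent, to
round the convex relaxation of a sum of $M$-convex functions under linear coupling constraints.

Their cheapest way to decompose a point is the \emph{offset sweep}. Let $x\in\R^n$ have an integral
coordinate sum, let $\pi$ be an ordering of $E:=\{1,\ldots,n\}$, and put
$C_k:=x_{\pi(1)}+\cdots+x_{\pi(k)}$ and $C_0:=0$. The sweep at offset $t$ is the integer vector
$v^\pi(x,t)$ with
\begin{align}
v^\pi(x,t)_{\pi(k)}:=\fl{C_k+t}-\fl{C_{k-1}+t},\qquad k=1,\ldots,n.\label{eq:sweep}
\end{align}
This is a right-continuous step function of $t$ with period $1$ and mean $x$. Its values, the
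\emph{sweep points}, are the vectors $v^\pi(x,-C_i)$ for $0\le i<n$. Its average cost satisfies
\[
f^\pi(x):=\int_0^1 f\big(v^\pi(x,t)\big)\,dt\;\ge\;f^{**}(x).
\]
For separable convex costs on $\{y\in\Z^n_{\ge0}:\sum_jy_j=q\}$, equality holds for every $\pi$
\citep[Prop.~2.1]{mc}. For other $M$-convex functions the sweep may cost more, and may even leave the
domain. Maggiar and Candogan therefore turn to column generation or the ellipsoid method, and suggest
trying several orderings to improve the starting columns \citep[App.~E]{mc}. This raises a question:
\begin{quote}
\emph{Does every $M$-convex function have, at every point, an ordering whose sweep is already
value-preserving? If so, can that ordering be found efficiently?}
\end{quote}

\paragraph{Contributions.} Both answers are positive.
\begin{enumerate}
\item \textbf{A value-preserving ordering in strongly polynomial time} (Theorem~\ref{thm:main}). We show
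that $f^{**}=\min_\pi f^\pi$ and compute a minimizing $\pi$. The number of oracle calls and arithmetic
operations is polynomial in $n$. The bound of \citet[Thm.~1]{mc}, for evaluating $f^{**}(x)$, also depends
on the encoding lengths of $x$ and of the values of $f$.
\item \textbf{An algorithm for the van den Heuvel--Thomass\'e theorem} (Theorem~\ref{thm:matroid} and
Corollary~\ref{cor:arcs}). Given a rational point of a matroid base polytope, we find an order in which
systematic sampling always returns a base. This is the core of the paper. It also yields cyclic orderings
of uniformly dense matroids whose rank and size are coprime.
\item \textbf{A tiling by sweep simplices} (Theorem~\ref{thm:tiling}). The orderings at different points
can be chosen so that their simplices cover $\conv(\dom f)$ without overlap.
\end{enumerate}

\paragraph{Motivating Example}

\begin{example}[Paired facilities]\label{ex:pairs}
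Place $k$ units at $n=2k$ facilities, where facilities $2i-1$ and $2i$ serve a common demand of one unit.
The cost $f(y)=\sum_i(y_{2i-1}+y_{2i}-1)^2$ is laminar convex, hence $M$-convex on this domain. Let
$x_{2i-1}=3^{-i}$ and $x_{2i}=1-3^{-i}$, so that $f^{**}(x)=0$. A sweep costs $0$ exactly when the
coordinates listed between the two members of each pair have an integral sum, and here this means that
they form a union of pairs. So $\pi$ is value-preserving exactly when no two pairs cross in it. The
fraction of such orderings is $2^k/(k+1)!$, about $2\times10^{-10}$ for $n=32$. Trying orderings at random
is therefore not enough.
\end{example}

\subsection{Background}

\subsubsection{\texorpdfstring{$M$}{M}-Convexity and Local Matroids}\label{sec:local}

We write $\chi_j$ for a unit vector, $e_S$ for the indicator vector of $S$, $\one:=e_E$, and
$x(S):=\sum_{j\in S}x_j$. Floors, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise.
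A function $f:\Z^n\to\R\cup\{+\infty\}$ with nonempty domain is \emph{$M$-convex} if, whenever
$y,z\in\dom f$ and $y_i>z_i$, there is a $j$ with $y_j<z_j$ and
\[
f(y)+f(z)\ge f(y-\chi_i+\chi_j)+f(z+\chi_i-\chi_j).
\]
All domains are assumed bounded. We use three facts from
\citet[Thm.~6.13, Thm.~6.26, Prop.~6.29, Thm.~6.42]{murota}.
\begin{itemize}
\item[(F1)] Adding a linear function, or restricting to an integer box that meets the domain, preserves
$M$-convexity. If $\dom f\subseteq\{0,1\}^n$, then both the domain and the set of minimizers are the base
families of matroids.
\item[(F2)] A point $y\in\dom f$ is a minimizer if $f(y+\chi_i-\chi_j)\ge f(y)$ for all $i,j$.
\item[(F3)] Every $x\in\conv(\dom f)$ has a value-preserving decomposition supported on
$\mathcal N(x):=\{y\in\Z^n:\fl x\le y\le\lceil x\rceil\}$.
\end{itemize}
By \citet{edmonds}, the convex hull of the bases of a matroid $\M$ on $E$ is
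\begin{align}
P(\M)=\{\theta\in\R^n:\theta(S)\le\rk(S)\text{ for all }S\subseteq E,\ \theta(E)=\rk(E)\}.\label{eq:edmonds}
\end{align}

Fix $x\in\conv(\dom f)$. Its integral coordinates are constant on $\mathcal N(x)$ and can be placed
anywhere in $\pi$, so we delete them and assume that $\theta:=x-\fl x\in(0,1)^n$. Then
$v^\pi(x,t)=\fl x+v^\pi(\theta,t)$. For $B\subseteq E$ and \emph{prices} $\lambda\in\R^n$, put
\[
h(B):=f(\fl x+e_B),\qquad h_\lambda(B):=h(B)-\lambda(B).
\]
By (F1), the sets on which $h$ is finite are the bases of a matroid $\M_{\mathrm{dom}}$, and the
minimizers of $h_\lambda$ are the bases of a matroid $\M_\lambda$.

\begin{lemma}[Reduction to a matroid]\label{lem:reduction}
We have $\theta\in P(\M_\lambda)\subseteq P(\M_{\mathrm{dom}})$ for some $\lambda$. For any $\lambda$,
every decomposition of $\theta$ into bases of $\M_\lambda$ has average cost $f^{**}(x)$.
\end{lemma}

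\begin{proof}
By (F3), $f^{**}(x)$ is the minimum of $\sum_B\alpha_Bh(B)$ over probability vectors $\alpha$ with
$\sum_B\alpha_Be_B=\theta$. Every such $\alpha$ costs at least $\lambda^\top\theta+\min h_\lambda$, with
equality exactly when it is supported on bases of $\M_\lambda$. This proves the second claim. By LP
duality, equality is attained for some $\lambda$ and $\alpha$, which proves the first.
\end{proof}

\subsubsection{Sweeps, Circular Arcs and Envelope Evaluation}

Rule~\eqref{eq:sweep} is the systematic sampling of \citet{madow} and the wrap-around rule of
\citet{mcnaughton}. For a fixed $\pi$ it gives the triangulation of the hypersimplex due to
\citet{stanley}; see also \citet{lp}. A single fixed ordering underlies the convex extension of
multimodular functions \citep{hajek}. In our problem the ordering may depend on the point.

The closest earlier result is due to \citet[Thm.~1.5]{vdht}. If a rational $\theta\ge0$ satisfies
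$\theta(S)\le\rk(S)$ for all $S$, then each element $j$ can be given an arc of length $\theta_j$ on $\R/\Z$
so that the arcs through any point form an independent set. The identity $f^{**}=\min_\pi f^\pi$ can be
deduced from their theorem, Lemma~\ref{lem:reduction} and a perturbation argument, although we have not
seen it stated. Their proof starts from an extremal placement of the arcs and analyzes an infinite,
eventually periodic sequence of unit pushes. It gives no polynomial time bound, and we know of no
polynomial algorithm for their theorem, even for weights written in unary. Our argument is independent of
theirs.

\citet{cunningham} decomposes a point of a matroid polytope in strongly polynomial time, with no such
structure on the decomposition. Before \citet{mc}, \citet{shioura} used the ellipsoid method to evaluate
concave closures of gross-substitutes valuations. We borrow ascending prices from \citet{kc}, and
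comparison arguments for substitutes of the kind used by \citet{abh}. We also use the scaling of
\citet{ek} and the preprocessing of \citet{ft}. Section~\ref{sec:prices} follows the shortest-path methods
for valuated matroid intersection and $M$-convex flows \citep{murota96,imm}.

\section{Ordering Algorithm and Main Result}

\subsection{Overview}

By Lemma~\ref{lem:reduction}, there are two tasks.
\begin{enumerate}
\item \textbf{Ordering for a matroid.} Given $\theta\in P(\M)$, find $\pi$ whose sweep points are all
bases. We define a map $\Phi$ from priority vectors onto $P(\M)$, such that any solution of
$\Phi(s)=\theta$ yields an ordering (Section~\ref{sec:greedy}). We then solve this equation in polynomial
time (Section~\ref{sec:invert}).
\item \textbf{Supporting prices.} Find $\lambda$ with $\theta\in P(\M_\lambda)$
(Section~\ref{sec:prices}).
\end{enumerate}
Both take time polynomial in $n$ and in the logarithm of a common denominator of $\theta$.
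Section~\ref{sec:main} removes the dependence on the denominator.

\subsection{The Rotating Greedy Algorithm}\label{sec:greedy}

Let $\M$ be a matroid of rank $p$ on $E$. For $z\in\Z^n$, say that $i$ \emph{precedes} $j$ if $z_i>z_j$,
or if $z_i=z_j$ and $i<j$. The greedy base $G(z)$ consists of the elements that are not spanned by those
preceding them. Thus $G(z+\one)=G(z)$, and
\begin{align}
j\in G(z),\quad z'_j\ge z_j,\quad z'_i\le z_i\ \ (i\ne j)\qquad\Longrightarrow\qquad j\in G(z').
\label{eq:greedy}
\end{align}
For \emph{priorities} $s\in\R^n$ and time $t\in\R$, define
\begin{align}
B_s(t):=G\big(\fl{s+t\one}\big),\qquad \Phi(s):=\int_0^1e_{B_s(t)}\,dt\in P(\M).\label{eq:phi}
\end{align}
The base $B_s(t)$ has period $1$. Each element moves forward in the greedy order at most once per period,
and between these moves it can only be overtaken. This is why it stays in the base for a single arc.

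\begin{lemma}[Basic properties]\label{lem:basic}
The following hold for all $s\in\R^n$ and $j\in E$.
\begin{enumerate}
\item[(a)] $\{t:j\in B_s(t)\}=[-s_j,\,-s_j+\Phi_j(s))+\Z$.
\item[(b)] $\Phi(s)(E)=p$, and $\Phi(s+c\one)=\Phi(s)$ for every $c\in\R$.
\item[(c)] $\Phi_j$ is nondecreasing in $s_j$, nonincreasing in every other coordinate, and $1$-Lipschitz
in each coordinate.
\item[(d)] If $\min_{i\in S}s_i\ge1+\max_{i\notin S}s_i$, then $\Phi(s)(S)=\rk(S)$. Shifting the
priorities in $S$ by a common amount leaves $\Phi$ unchanged as long as this inequality persists.
\item[(e)] If $D$ is a positive integer and $Ds\in\Z^n$, then $D\Phi(s)\in\Z^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[-s_j,1-s_j)$, coordinate $j$ of $\fl{s+t\one}$ is constant and the others are nondecreasing.
By~\eqref{eq:greedy}, the indicator of $j\in B_s(t)$ is nonincreasing there. It is also right-continuous,
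which gives (a). Part (b) follows from $|B_s(t)|=p$ and periodicity. The monotonicity in (c)
is~\eqref{eq:greedy}. Changing one priority by $\varepsilon$ changes $\fl{s+t\one}$ on a set of
$t\in[0,1)$ of measure at most $|\varepsilon|$, which gives the Lipschitz bound.

In (d), all of $S$ precedes all of $E\setminus S$ at every time, so $|B_s(t)\cap S|=\rk(S)$. Moreover,
$B_s(t)\cap S$ depends only on the priorities in $S$, and $B_s(t)\setminus S$ only on the others. The shift
therefore just translates $B_s(t)\cap S$ in time. In (e), all jump times are multiples of $1/D$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] If $S=\{j:s'_j-s_j>c\}$ for some $c\in\R$, then $\Phi(s')(S)\ge\Phi(s)(S)$.
\item[(b)] Each fiber $\{s:\Phi(s)=\theta\}$ is closed under $\vee$, $\wedge$, and adding multiples of
$\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
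(a) By Lemma~\ref{lem:basic}(b) we may take $c=0$. Passing from $s$ to $s\vee s'$ raises only priorities in
$S$. No $\Phi_j$ with $j\notin S$ increases, so the total over $S$ does not decrease. Passing from
$s\vee s'$ to $s'$ lowers only priorities outside $S$, so no $\Phi_j$ with $j\in S$ decreases.

(b) Let $\Phi(s)=\Phi(s')=\theta$. The vector $s\vee s'$ dominates both $s$ and $s'$, and it agrees with
one of them in coordinate $j$. Hence $\Phi_j(s\vee s')\le\theta_j$ for every $j$. Both sides sum to $p$,
so equality holds throughout. The argument for $s\wedge s'$ is symmetric, and the last claim is
Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proposition}[Existence of priorities]\label{prop:onto}
Every $\theta\in P(\M)$ equals $\Phi(s)$ for some $s\in[0,n]^n$.
\end{proposition}

\begin{proof}
Consider the set of $s\in[0,n]^n$ such that, for every $j$, either $s_j=0$ or $\Phi_j(s)\le\theta_j$. It
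is compact and contains $0$. Choose $s$ in it with $s(E)$ maximum, and suppose that $\Phi(s)\ne\theta$.
Then $\Phi_u(s)<\theta_u$ and $\Phi_v(s)>\theta_v$ for some $u,v$. We have $s_v=0$ by definition. We also
have $s_u=n$, since otherwise a small increase of $s_u$ would stay in the set by
Lemma~\ref{lem:basic}(c). So two consecutive values in the sorted list of priorities differ by at least
$1$. Let $S$ be the set of elements above this gap. It contains $u$, and all its priorities are positive.
Hence $\rk(S)=\Phi(s)(S)<\theta(S)$, contrary to~\eqref{eq:edmonds}.
\end{proof}

\begin{proposition}[From priorities to an ordering]\label{prop:euler}
Given $s$ and $\theta=\Phi(s)$, one can find in $O(n^3)$ operations an ordering $\pi$ such that every
$v^\pi(\theta,t)$ is the indicator vector of a base.
\end{proposition}

\begin{proof}
Form a directed multigraph $H$ with nodes in $\R/\Z$, in which element $j$ is an edge from $-s_j$ to
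$-s_j+\theta_j$. This edge is a loop if $\theta_j\in\{0,1\}$. The arcs in Lemma~\ref{lem:basic}(a) cover
every point exactly $p$ times, so every node of $H$ has equal indegree and outdegree. In particular, the
nodes are exactly the jump times $-s_j$ modulo $1$.

Suppose that $H$ is disconnected, and let $U$ be the edge set of one component. Then $s_i-s_j\notin\Z$ for
$i\in U$ and $j\notin U$. Let $\tau>0$ be least such that $s_i+\tau-s_j\in\Z$ for some such pair. For
$0\le\tau'<\tau$, replacing $s$ by $s+\tau'e_U$ moves the jump times of $U$ earlier by $\tau'$ without
changing the order of the jumps. The sequence of bases is therefore unchanged. An element with
$0<\theta_j<1$ enters and leaves at nodes of its own component, so its arc keeps its length. Every other
element remains in all of the bases or in none. By continuity, $\Phi(s+\tau e_U)=\theta$. For these new
priorities $U$ meets another component. After fewer than $n$ such moves, $H$ is connected.

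Let $\pi$ list the edges along an Euler tour of $H$, starting at a node $a$. Then $\pi(k)$ has the arc
$[a+C_{k-1},a+C_k)$, where the $C_k$ are the partial sums of $\theta$. For $t$ not congruent to any
$-C_i$,
\[
\pi(k)\in B_s(a-t)\iff(C_{k-1}+t,\,C_k+t)\cap\Z\ne\varnothing\iff v^\pi(\theta,t)_{\pi(k)}=1.
\]
Every sweep point is taken on an interval of positive length, so every sweep point is a base.
\end{proof}

\subsection{Computing the Priorities}\label{sec:invert}

The proof of Proposition~\ref{prop:onto} suggests raising the priority of an underserved element in small
steps. The obvious bound on the number of steps grows linearly with the denominator of $\theta$, because
the shortage can circulate among the same elements many times. We prevent this by first raising the
priority of the underserved element as far as its current fiber allows. Once the shortage then leaves that
element, it cannot return.

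Fix $\theta\in P(\M)$ and a positive integer $D$, and put $\delta:=1/D$. A \emph{grid vector} is an
element of $\delta\Z^n$. Let $\ell:=\delta\fl{D\theta}$, and define the \emph{shortfall} of a grid vector
$s$ to be the integer $D\sum_j\max\{\ell_j-\Phi_j(s),0\}$. By Lemma~\ref{lem:basic}(b), (c) and (e),
\begin{align}
\Phi(s+\delta\chi_w)-\Phi(s)\quad\text{is either }0\text{ or }\delta(\chi_w-\chi_{w'})
\text{ for some }w'\ne w.\label{eq:unit}
\end{align}
Call a set $U$ \emph{free at $s$} if $\Phi(s+\delta e_U)=\Phi(s)$. The set $E$ is always free.

\begin{lemma}[Smallest free set]\label{lem:free}
Among the sets that contain $w$ and are free at $s$, there is one, $U(s,w)$, contained in all the others.
It can be found with $O(n)$ evaluations of $\Phi$.
\end{lemma}

\begin{proof}
Start with $U=\{w\}$. Since $\Phi(s+\delta e_U)=\Phi(s-\delta e_{E\setminus U})$, we have
$\Phi_j(s+\delta e_U)\ge\Phi_j(s)$ for $j\in U$. So if $U$ is not free, some $j\notin U$ has
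$\Phi_j(s+\delta e_U)<\Phi_j(s)$. By Lemma~\ref{lem:basic}(c), this strict inequality persists for every
superset of $U$ that omits $j$. Hence every free superset of $U$ contains $j$. Add $j$ to $U$ and repeat.
\end{proof}

\begin{algorithm}[h]
\small
\textbf{Input:} a grid vector $s\in[0,n]^n$ with positive shortfall\\
$V\leftarrow\{j:\Phi_j(s)>\ell_j\}$; choose $u$ with $\Phi_u(s)<\ell_u$; $w\leftarrow u$\;
\While{$w\notin V$}{
  $U\leftarrow U(s,w)$\;
  \eIf{$U\cap V=\varnothing$}{
    \emph{Long step:} $s\leftarrow s+k\delta e_U$, for the largest integer $k$ with
    $\Phi(s+k\delta e_U)=\Phi(s)$\;
  }{
    \emph{Pivot:} $s\leftarrow s+\delta\chi_w$; $w\leftarrow$ the element whose coordinate of $\Phi$
    has just decreased\;
  }
}
\textbf{Output:} $s$
\caption{Reducing the shortfall by one}\label{alg:augment}
\end{algorithm}

\begin{proposition}[Augmentation]\label{prop:augment}
Algorithm~\ref{alg:augment} is well defined, stops after at most $n^2$ iterations, and reduces the
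shortfall by one. It uses $O(n^2(n+\log D))$ evaluations of $\Phi$.
\end{proposition}

\begin{proof}
Let $y$ be the initial value of $\Phi(s)$. The set $V$ is nonempty, since $y(E)=p\ge\ell(E)$ and
$y_u<\ell_u$. Priorities never decrease, and those in $V$ never change. We maintain the invariant
\begin{align}
\Phi(s)=y+\delta(\chi_u-\chi_w).\label{eq:invariant}
\end{align}
It holds initially, and long steps preserve it. While $w\notin V$, it implies
\begin{align}
\Phi_w(s)<\ell_w\qquad\text{and}\qquad\Phi_j(s)\le\ell_j\quad\text{for all }j\notin V.\label{eq:short}
\end{align}

\emph{Step 1: Long steps can be computed.} By Proposition~\ref{prop:onto}, choose $s^*\in[0,n]^n$ with
$\Phi(s^*)=\theta$. Suppose that $s'$ lies in the fiber of the current $s$, agrees with $s$ on $V$, and has
$s'_w>2n$. The set $S=\{j:s'_j-s^*_j>n\}$ contains $w$ and avoids $V$. Lemma~\ref{lem:compare}(a) gives
$\Phi(s')(S)\ge\theta(S)\ge\ell(S)$, contrary to~\eqref{eq:short}. Hence $1\le k\le2nD$ in a long step.
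For $0\le k'\le k$, the vector
\[
s+k'\delta e_U=(s+k\delta e_U)\wedge(s+k'\delta\one)
\]
also lies in the fiber. So $k$ can be found by binary search.

\emph{Step 2: Each long step enlarges the smallest free set.} Let a long step lead to
$s'=s+k\delta e_U$, and put $U':=U(s',w)$. By Lemma~\ref{lem:compare}(b), the fiber of $s$ contains
\[
s\vee(s'+\delta e_{U'}-k\delta\one)=s+\delta e_{U\cap U'},
\]
where the equality uses $k\ge1$. Thus $U\cap U'$ is free at $s$ and contains $w$, so $U\subseteq U'$. The
maximality of $k$ gives $U'\ne U$. There are therefore at most $n-1$ consecutive long steps.

\emph{Step 3: No element is pivoted twice.} Consider $s$ and $w$ just before a pivot. We claim that the
fiber of $s$ contains no grid vector $s'\ge s$ that agrees with $s$ on $V$ and has $s'_w>s_w$. Otherwise it
would contain $s'\wedge(s+\delta\one)=s+\delta e_{U'}$, where $U'=\{j:s'_j>s_j\}$. This free set contains
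$w$ and avoids $V$, whereas $U(s,w)$ meets $V$. This contradiction proves the claim.

Taking $s'=s+\delta\chi_w$ shows that the pivot changes $\Phi$. By~\eqref{eq:unit}, the new $w$ is well
defined and~\eqref{eq:invariant} is preserved. The claim also applies to every later iterate, so $\Phi$
never returns to its value before the pivot. By~\eqref{eq:invariant}, the old $w$ never recurs. There are
thus at most $n-1$ pivots, and at most $n^2$ iterations in all.

On exit $w\in V$, so $y_w-\delta\ge\ell_w$, and~\eqref{eq:invariant} shows that the shortfall has dropped by
one. Lemma~\ref{lem:free} and Step~1 give the number of evaluations.
\end{proof}

\begin{theorem}[Ordering for a matroid]\label{thm:matroid}
Let $\M$ be given by one base and an oracle that tests whether a set is a base. Let $\theta\in P(\M)$ with
$D\theta\in\Z^n$, and put $L:=\log_2(2D)$. In time polynomial in $n$ and $L$, one can find an ordering $\pi$
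such that all sweep points of $\theta$ are bases. The algorithm evaluates $\Phi$ at $O(n^3L(n+L))$ points,
with $O(n^3)$ base tests for each.
\end{theorem}

\begin{proof}
Let $1=D_0,D_1,\ldots,D_K=D$ be the integers given by the prefixes of the binary expansion of $D$, so that
$D_k\in\{2D_{k-1},2D_{k-1}+1\}$. Phase $k$ works on the grid with $\delta=1/D_k$ and applies
Algorithm~\ref{alg:augment} until the shortfall is zero. Before each call, shrink to $1$ every gap larger
than $1$ between consecutive sorted priorities, and subtract the smallest priority from all of them. By
Lemma~\ref{lem:basic}(b) and (d), this returns $s$ to $[0,n]^n$ without changing $\Phi(s)$. It also keeps
$s$ on the grid.

Phase $0$ starts from $s=0$, with shortfall at most $n$. At the end of phase $k-1$ we have
$\Phi_j(s)>\theta_j-1/D_{k-1}\ge\theta_j-3/D_k$ for all $j$. Round $s$ down to the new grid. Only the change
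in $s_j$ can lower $\Phi_j$, and it does so by at most $1/D_k$. So phase $k$ starts with shortfall at most
$4n$. After the last phase $\Phi(s)\ge\theta$, and equality holds because both sides sum to $p$.
Proposition~\ref{prop:euler} now gives $\pi$. In total there are $O(nL)$ augmentations, and all numbers
have $O(L+\log n)$ bits.

An evaluation of $\Phi$ requires at most $n$ greedy bases $G(z)$. To compute one, start from the given base
and insert the other $n-p$ elements one at a time. After each insertion, find the unique circuit with at
most $n$ base tests and delete its last element in the greedy order. No deleted element belongs to $G(z)$,
so the $p$ remaining elements form $G(z)$.
\end{proof}

\subsection{Supporting Prices}\label{sec:prices}

We return to the function $h$ of Section~\ref{sec:local}. Once one base of $\M_\lambda$ is known, a base
test for $\M_\lambda$ costs one evaluation of $f$.

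\begin{proposition}[Supporting prices]\label{prop:prices}
Let $\theta\in P(\M_{\mathrm{dom}})$ with $D\theta\in\Z^n$, and let a base $B_0$ of $\M_{\mathrm{dom}}$ be
given. One can find $\lambda$ with $\theta\in P(\M_\lambda)$, together with a base of $\M_\lambda$, using a
number of oracle calls and arithmetic operations polynomial in $n$ and $\log(2D)$.
\end{proposition}

\begin{proof}
We use the same sequence $D_k$. In phase $k$ we maintain prices $\lambda$, a base $B$ of $\M_\lambda$, and
an integer vector $y\in D_kP(\M_\lambda)$. The phase ends when $y\ge\ell:=\fl{D_k\theta}$. Initially
$y=e_{B_0}$ and $\lambda=c\,e_{B_0}$, where $c\ge0$ is at least the largest decrease of $h$ under a single
exchange from $B_0$. By (F2), $B_0$ is a base of $\M_\lambda$. On entering phase $k\ge1$, replace $y$ by
$2y+(D_k-2D_{k-1})e_B$. Then $y_j>D_k\theta_j-3$ for all $j$. It therefore suffices to perform the following
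step $O(n)$ times in each phase.

Choose $u$ with $y_u<\ell_u$, and let $V:=\{j:y_j>\ell_j\}$. By Theorem~\ref{thm:matroid}, write $y/D_k$ as
a convex combination, with positive weights, of a family $\mathcal B$ of at most $n$ bases of $\M_\lambda$.
For each $B\in\mathcal B$, $i\notin B$ and $j\in B$ with $h(B+i-j)<\infty$, create an edge from $i$ to $j$
of length $h_\lambda(B+i-j)-h_\lambda(B)\ge0$. Let $d_j$ be the distance from $u$ to $j$, and let $R$ be the
set of elements at finite distance.

No edge leaves $R$. So no single exchange in $\M_{\mathrm{dom}}$ increases $|B\cap R|$ for a
$B\in\mathcal B$, and each such $B$ maximizes $|B\cap R|$ over the bases of $\M_{\mathrm{dom}}$. Hence
$y(R)\ge D_k\theta(R)\ge\ell(R)$. Since $u\in R$, there is some $v\in R\cap V$. Put
\[
\bar d_j:=\min\{d_j,d_v\},\qquad\lambda'_j:=\lambda_j+d_v-\bar d_j.
\]
Under $\lambda'$ the length of an edge from $i$ to $j$ changes by $\bar d_i-\bar d_j$. It stays
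nonnegative, and it becomes zero along a shortest path from $u$ to $v$. By (F2), every $B\in\mathcal B$ is
a base of $\M_{\lambda'}$, and so is the set $B+i-j$ for each edge of the path. Each of these edges thus
gives a feasible direction $\chi_i-\chi_j$ of $P(\M_{\lambda'})$ at $y/D_k$. Their sum $\chi_u-\chi_v$ is
feasible too. It follows that $y(S)<D_k\rk_{\M_{\lambda'}}(S)$ whenever $u\in S$ and $v\notin S$. Both sides
are integers, so~\eqref{eq:edmonds} gives $y+\chi_u-\chi_v\in D_kP(\M_{\lambda'})$. Replacing $(y,\lambda)$
by $(y+\chi_u-\chi_v,\lambda')$ reduces $\sum_j\max\{\ell_j-y_j,0\}$ by one.

After the last phase $y=D\theta$. To bound the size of the prices, note that $d_j=c_j-\lambda_u+\lambda_j$
for $j\in R$, where $c_j$ is a sum of fewer than $n$ differences of values of $h$. So $\lambda'_j$ equals
$\lambda_j$ or $\lambda_v+c_v-c_j$. With the least admissible initial $c$, every price is therefore a
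signed sum of polynomially many oracle values.
\end{proof}

\subsection{Main Theorem}\label{sec:main}

We use the following result of \citet{ft}. Given $w\in\mathbb Q^d$ and a positive integer $Q$, their
algorithm finds $\bar w\in\Z^d$ with $\|\bar w\|_\infty\le2^{4d^3}Q^{d(d+2)}$, such that $w^\top b$ and
$\bar w^\top b$ have the same sign for every $b\in\Z^d$ with $\|b\|_1<Q$. It runs in polynomial time, with a
number of arithmetic operations polynomial in $d$ and $\log Q$.

\begin{theorem}[Main result]\label{thm:main}
Let $f:\Z^n\to\R\cup\{+\infty\}$ be $M$-convex with bounded domain. For every $x\in\conv(\dom f)$,
\begin{align}
f^{**}(x)=\min_\pi\int_0^1f\big(v^\pi(x,t)\big)\,dt.\label{eq:main}
\end{align}
Given a value oracle for $f$, a rational $x\in\conv(\dom f)$ and one point of $\dom f\cap\mathcal N(x)$, a
minimizing ordering can be found deterministically with a number of oracle calls and arithmetic operations
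polynomial in $n$. Values of $f$ are only added, subtracted and compared. If they are rational, all
intermediate numbers have polynomial encoding length.
\end{theorem}

\begin{proof}
Choose $\lambda$ with $\theta\in P(\M_\lambda)$ by Lemma~\ref{lem:reduction}.
Propositions~\ref{prop:onto} and~\ref{prop:euler} give an ordering whose sweep points are bases of
$\M_\lambda$. By Lemma~\ref{lem:reduction} again, this sweep is value-preserving, which
proves~\eqref{eq:main}.

For the algorithm, apply the Frank--Tardos procedure to $w=(\theta,1)$ with $Q=2n+1$. The last coordinate
of the output is a positive integer $D$ with $\log D=O(n^3)$. Write the output as $(D\tilde\theta,D)$. Then
\begin{align}
\operatorname{sign}\big(\tilde\theta(S)-k\big)=\operatorname{sign}\big(\theta(S)-k\big)
\qquad\text{for all }S\subseteq E\text{ and }k\in\{0,\ldots,n\}.\label{eq:signs}
\end{align}
By~\eqref{eq:edmonds}, $\tilde\theta\in P(\M_{\mathrm{dom}})$. Apply Proposition~\ref{prop:prices} and then
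Theorem~\ref{thm:matroid} to $\tilde\theta$. This gives $\lambda$ and $\pi$ such that the sweep points of
$\tilde\theta$ are bases of $\M_\lambda$.

For a given ordering, the sweep points are determined by the integers $\fl{C_k-C_i}$, and each $C_k-C_i$ is
plus or minus the sum of a set of coordinates. By~\eqref{eq:signs}, $\theta$ and $\tilde\theta$ therefore
have the same sweep points. The sweep of $\theta$ is thus a decomposition into bases of $\M_\lambda$, and
it is value-preserving by Lemma~\ref{lem:reduction}. Values of $f$ enter only through base tests, shortest
paths and price updates, and the size of the prices was bounded in Proposition~\ref{prop:prices}.
\end{proof}

The starting point required here is also required by \citet[Thm.~1]{mc}. Their rounding guarantee
\citep[Thm.~2]{mc} accepts any value-preserving decomposition within $\mathcal N(x)$. It therefore holds
with a single sweep for each agent, for arbitrary $M$-convex costs.

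\begin{corollary}[Circular arcs and cyclic orderings]\label{cor:arcs}
Let $\M$ be a matroid of rank $p$ on $n$ elements, given by an independence oracle. The following can be
found in strongly polynomial time.
\begin{enumerate}
\item[(a)] Given a rational $\theta\ge0$ with $\theta(S)\le\rk(S)$ for all $S$: half-open arcs of lengths
$\theta_j$ on $\R/\Z$ such that the arcs through each point form an independent set.
\item[(b)] If $\gcd(p,n)=1$ and $p|S|\le n\rk(S)$ for all $S$: a cyclic ordering of $E$ in which any $p$
consecutive elements form a base.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\theta\in P(\M)$, apply Theorem~\ref{thm:matroid} after the preprocessing~\eqref{eq:signs}, and give
$\pi(k)$ the arc $[C_{k-1},C_k)$. The arcs through each point then form a base. For the general case of (a),
add $n$ coloops, truncate to rank $p$, and give each new element the weight $(p-\theta(E))/n$.
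By~\eqref{eq:edmonds}, the extended vector lies in the new base polytope. Construct its arcs and discard
those of the new elements.

For (b), take $\theta=(p/n)\one\in P(\M)$. The starting points $(k-1)p/n$ of the arcs run through all
multiples of $1/n$ modulo $1$. Order the elements by starting point. Any $p$ consecutive arcs have a common
point, so they form a base.
\end{proof}

The existence statements in (a) and (b) are Theorems~1.5 and~1.4 of \citet{vdht}. The next corollary
concerns the coupled problem of \citet{mc} with identical agents and identity coupling matrices.

\begin{corollary}[Round-robin allocation is optimal]\label{cor:deal}
Let $f$ be $M$-convex, and let $b\in\Z^n_{\ge0}$ satisfy $b/N\in\conv(\dom f)$. Let $\pi$
attain~\eqref{eq:main} at $b/N$. List the $b_{\pi(1)}$ units of item $\pi(1)$, then the units of item
$\pi(2)$, and so on, and deal the list cyclically to $N$ agents. The resulting bundles minimize
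$\sum_{i=1}^Nf(y^{(i)})$ subject to $\sum_{i=1}^Ny^{(i)}=b$.
\end{corollary}

\begin{proof}
The agent who receives the positions congruent to $-i$ modulo $N$ gets the bundle $v^\pi(b/N,i/N)$. The
sweep is constant on each interval $[i/N,(i+1)/N)$, so the total cost is $Nf^\pi(b/N)=Nf^{**}(b/N)$. By
convexity, no allocation costs less.
\end{proof}

\begin{remark}[Where $M$-convexity is needed]
Identity~\eqref{eq:main} fails for sums of two $M$-convex functions, and hence for integrally convex
functions. The indicator function of the $3\times3$ permutation matrices is such a sum. Their convex hull
has dimension $4$, so it contains a point $x$ that is not a convex combination of four of them. A sweep of
$x$ through permutation matrices would have to change at least five times per period. Each change switches
on at least two entries, but a sweep switches on each of the nine entries at most once. So
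$f^\pi(x)=+\infty$ for every $\pi$, while $f^{**}(x)=0$.
\end{remark}

\section{Tilings by Sweep Simplices}

\subsection{Motivation}

Suppose that $n\ge2$ and that $C_0,\ldots,C_{n-1}$ are distinct modulo $1$. Then the sweep has $n$ points,
and we call their convex hull a \emph{sweep simplex}. Its $n$ jumps are the vectors
$\chi_{\pi(k)}-\chi_{\pi(k+1)}$, with indices taken modulo $n$. Any $n-1$ of them form a basis of the
lattice $\{z\in\Z^n:z(E)=0\}$, so a sweep simplex is unimodular.

Theorem~\ref{thm:main} treats one point at a time, and simplices from different orderings may overlap. We
now show that $\Phi$ selects a family with no overlap. \citet{bl} proved that matroid base polytopes have
regular unimodular triangulations. Our result prescribes the shape of the simplices, but does not make them
meet face to face.

\subsection{The Tiling Theorem}

An \emph{alcove} is a connected component of the complement in $\R^n$ of the hyperplanes $s_i-s_j=k$,
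where $i\ne j$ and $k\in\Z$. For $s$ in an alcove $\mathcal A$ and $t\in[-s_n,1-s_n)$, the vector
$\fl{s+t\one}$ takes $n$ values $z^{(1)},\ldots,z^{(n)}$ that depend only on $\mathcal A$. Put
$T_{\mathcal A}:=\conv\{e_{G(z^{(k)})}:1\le k\le n\}$. A \emph{tiling} of a polytope is a cover by
subpolytopes of the same dimension whose relative interiors are pairwise disjoint.

\begin{theorem}[Tiling]\label{thm:tiling}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] If $P(\M)$ has dimension $n-1$, then the sets $T_{\mathcal A}$ of dimension $n-1$ are sweep
simplices, and they tile $P(\M)$.
\item[(b)] If $f$ is $M$-convex and $\conv(\dom f)$ has dimension $n-1$, then $\conv(\dom f)$ is tiled by
sweep simplices with vertices in $\dom f$, on each of which $f^{**}$ is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On $\mathcal A$ we have $\Phi(s)=\sum_k\alpha_k(s)e_{G(z^{(k)})}$, where $\alpha_k(s)$ is the time spent
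at $z^{(k)}$. The map $\alpha$ is an affine bijection from $\mathcal A/\R\one$ onto the open standard
simplex. Hence $\Phi$ maps the closure of $\mathcal A$ onto $T_{\mathcal A}$. Finitely many closed alcoves
cover $[0,n]^n$, so their images cover $P(\M)$ by Proposition~\ref{prop:onto}. The images of dimension
$n-1$ have a closed and dense union, so they alone cover $P(\M)$.

Let $T_{\mathcal A}$ have dimension $n-1$. Then $\Phi$ maps $\mathcal A/\R\one$ bijectively onto its relative
interior. We claim that the whole fiber of any $s\in\mathcal A$ is $s+\R\one$. Let $s'$ be in that fiber,
shifted so that $\min_j(s'_j-s_j)=0$. For small $\varepsilon>0$, the vector
$s'\wedge(s+\varepsilon\one)$ lies both in the fiber and in $\mathcal A$, so it belongs to $s+\R\one$. It
agrees with $s$ in some coordinate, so it equals $s$. Thus $s'=s$, as claimed.

The claim shows that the relative interiors are pairwise disjoint. It also shows that the graph $H$ in the
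proof of Proposition~\ref{prop:euler} is connected at $s$, since otherwise a small shift of one component
would stay in the fiber. As $H$ has $n$ nodes and $n$ edges, it is a single directed cycle. The sweep along
this cycle has distinct partial sums modulo $1$, and its points are the bases $B_s(t)$. So $T_{\mathcal A}$
is a sweep simplex.

(b) Cut $\conv(\dom f)$ by the unit cubes $z+[0,1]^n$, $z\in\Z^n$. By (F3) and Lemma~\ref{lem:reduction},
on each piece of dimension $n-1$ the maximal regions where $f^{**}$ is affine are polytopes
$z+P(\M_\lambda)$. Apply (a) to each of them.
\end{proof}

\begin{remark}[The tiling need not be a triangulation]
Take the uniform matroid of rank $2$ on four elements. Starting from $z=(0,0,1,1)$ and raising coordinates
in the order $1,2,4,3$ gives the simplex on the bases $34,13,12,14$. Starting from $(0,1,0,1)$ with the
order $3,1,4,2$ gives the simplex on $24,23,12,14$. The edge from $12$ to $34$ in the first crosses the
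edge from $14$ to $23$ in the second.
\end{remark}

\section{Illustration}

Consider the spanning trees of the complete graph on $\{a,b,c,d\}$, with the edges $ab,bc,cd,ac,bd,ad$
numbered $1,\ldots,6$. Let $\theta=(0.4,0.3,0.6,0.9,0.5,0.3)$. In the order $1,\ldots,6$, the sweep puts
weight $0.3$ on the triangle $\{3,4,6\}$ and is therefore infeasible.

The priorities $s=(0,0.2,0.3,0.9,0.7,0.6)$ satisfy $\Phi(s)=\theta$, as Table~\ref{tab:k4} shows. Element
$1$ is replaced by $6$, which is replaced by $3$, and so on. This gives the ordering $\pi=(1,6,3,5,2,4)$,
whose sweep points are the six trees in the table.

\begin{table}[h]
\centering
\caption{One period of the rotating greedy algorithm on the complete graph with four vertices.}
\label{tab:k4}
\begin{tabular}{ccccc}
\toprule
$t$ & $\fl{s+t\one}$ & enters & leaves & $B_s(t)$\\
\midrule
$[0,0.1)$   & $(0,0,0,0,0,0)$ & 1 & 4 & $\{1,2,3\}$\\
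$[0.1,0.3)$ & $(0,0,0,1,0,0)$ & 4 & 2 & $\{1,3,4\}$\\
$[0.3,0.4)$ & $(0,0,0,1,1,0)$ & 5 & 3 & $\{1,4,5\}$\\
$[0.4,0.7)$ & $(0,0,0,1,1,1)$ & 6 & 1 & $\{4,5,6\}$\\
$[0.7,0.8)$ & $(0,0,1,1,1,1)$ & 3 & 6 & $\{3,4,5\}$\\
$[0.8,1)$   & $(0,1,1,1,1,1)$ & 2 & 5 & $\{2,3,4\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For an $M$-convex function, a permutation of the coordinates is enough to specify an optimal decomposition
of any point, and that permutation can be found in strongly polynomial time. Once it is known, a sample
from the decomposition takes one uniform random number and one pass over the coordinates. The proof rests
on two properties of the greedy algorithm with rotating priorities: each element stays in the base for a
single arc, and the arc lengths respond to the priorities like demands for substitutes.

Two questions remain. The polynomial in Theorem~\ref{thm:main} has high degree, largely because of the
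Frank--Tardos step, and we make no claim that the method competes with column generation in practice. A
strongly polynomial algorithm that avoids this step would be of interest. We also do not know whether every
matroid base polytope of dimension $n-1$ has a face-to-face triangulation by sweep simplices.

\end{document}
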